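# Stability Decides When Spectral GNNs Go Beyond Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasileiou et al. (2026) define a spectral graph neural network (GNN) by invariance to the choice of eigenbasis. They ask when such models differ from message-passing neural networks (MPNNs), and whether one architecture can combine this symmetry with stability and universality. We answer both questions, uniformly over graphs of all sizes. Suppose a spectral layer, however nonlinear, is stable to perturbations of the graph in a unitarily invariant norm. Then $K$ rounds of message passing, with a virtual node that reads the eigenvalues, approximate it with error $O(\|I_K\|/K)$. This rate is optimal for every such norm. It is $1/K$ for the operator norm and $1/\sqrt K$ for the Frobenius norm. It fails to vanish only for norms equivalent to the trace norm, where stability means stability under edge edits. There we construct a stable spectral layer that no MPNN of fixed depth approximates. Finally, for layers that ignore components carrying no signal, we give a universal architecture that needs no eigendecomposition and preserves the stability constant up to an absolute factor.

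## 1 Introduction

Learning on graphs relies on two kinds of layers. MPNNs update each node from its neighbors (Gilmer et al., 2017), while spectral GNNs act on the expansion of the signal in the eigenvectors of a graph shift operator (GSO). For linear filters the difference is small, since a continuous frequency response on a bounded spectrum is close to a polynomial.

Vasileiou et al. (2026) attribute this equivalence to the restriction to linear filters. They propose to admit every layer that is independent of the chosen eigenbasis, and expect the larger class to contain models distinct from MPNNs. Such a layer can couple all frequencies nonlinearly and can behave differently at each graph size. It has no frequency response to approximate, so the classical argument says nothing about it.

We show that the deciding property is the norm in which the layer is stable.

**Present work.** Concretely, we

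1. bound the distance from an arbitrary spectral layer to depth-$K$ MPNNs with a virtual node in terms of its modulus of continuity (see Section 3.1);
2. prove a matching lower bound for every unitarily invariant norm, and deduce exactly which kinds of stability permit models beyond message passing (see Section 3.2);
3. give an architecture that is stable and universal, with one set of weights for all graph sizes (see Section 3.3);
4. show that without a virtual node, message passing reaches no spectral layers other than linear filters (see Section 3.4).

**Related work.** The closest work is by Lin et al. (2024). Their nonlinear spectral filters feed the norms of spectral projections of the signal to a multilayer perceptron (MLP), which then mixes these projections. Our architecture follows that pattern, with polynomial bands and full Gram matrices. Their node-level universality concerns a fixed graph and a pseudometric induced by their own analysis map. Geisler et al. (2024) introduce another nonlinear spectral layer, but their approximation rates concern targets built from linear filters. Huang et al. (2024) construct stable positional encodings that are universal at fixed size. Yao et al. (2026) prove universality across sizes for invariant scalar models by the Stone–Weierstrass theorem. In fixed dimension, the role of inner products is classical (Procesi, 1976; Villar et al., 2021). We know of no earlier size-independent rate for general spectral layers.

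Several ideas come from operator theory. The special role of the trace norm mirrors the contrast between the Weyl–von Neumann–Kuroda and Kato–Rosenblum theorems (Kato, 1995, Chapter X). Our lower bound uses the trace functional behind Krein's spectral shift function (Krein, 1953). Our filter bank is windowed phase estimation applied to the unitary dilation used in qubitization (Low and Chuang, 2019). The stability proof uses Kato's transport of subspaces (Kato, 1995, Section II.4.2).

## 2 Background

**Basics** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $M^+$ for the pseudoinverse. Vector norms are Euclidean. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

A *symmetric norm* is $\|E\|_\Phi=\Phi(s_1(E),s_2(E),\dots)$. Here $s_1\ge s_2\ge\dots$ are the singular values, and $\Phi$ is a norm on finitely supported sequences that is invariant under permutations and sign changes, with $\Phi(1,0,\dots)=1$. These are the unitarily invariant norms defined consistently across sizes. We set
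$$\varphi(k):=\|I_k\|_\Phi .$$
The Schatten $p$-norm has $\varphi(k)=k^{1/p}$.

**Graphs** Fix channel numbers $d$ and $d'$. Let $\mathcal D_r$ be the set of pairs $(S,X)$ of any order $N$, where $S\in\mathbb R^{N\times N}$ is symmetric, $\|S\|_2\le r$, $X\in\mathbb R^{N\times d}$ and $\|X\|_F\le1$. The GSO $S$ defines a weighted graph. If bounded node features are scaled by $N^{-1/2}$, Frobenius errors become root-mean-square errors. For maps with values in $\mathbb R^{N\times d'}$, let
$$\operatorname{dist}(\psi,\psi'):=\sup_{(S,X)\in\mathcal D_1}\|\psi(S,X)-\psi'(S,X)\|_F .$$

### 2.1 Message-passing neural networks

An *MPNN with a virtual node* starts from the rows of $X$ and applies finitely many steps of the following two kinds:
$$x_u\leftarrow \mathsf{UPD}\big(x_u,\{\!\{(S_{uv},x_v)\mid S_{uv}\ne0\}\!\}\big),\qquad
x_u\leftarrow \mathsf{UPD}\big(x_u,\{\!\{x_v\mid 1\le v\le N\}\!\},\Lambda\big).$$
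Here $\Lambda$ is the diagonal matrix of the sorted eigenvalues of $S$, and each step has its own arbitrary update function. The *depth* is the number of steps of the first kind. An MPNN is *plain* if it has no step of the second kind.

We write $\operatorname{err}_K(\psi)$ for the infimum of $\operatorname{dist}(\psi,\psi')$ over MPNNs $\psi'$ with a virtual node and depth at most $K$.

### 2.2 General spectral layers

The following formalizes Definition 1 of Vasileiou et al. (2026).

**Definition 1 (Spectral layer).** A map $\psi$ on $\mathcal D_r$ is a *spectral layer* if there is a map $\hat\psi$ such that $\psi(S,X)=V\hat\psi(\Lambda,V^\top X)$ for every orthonormal eigendecomposition $S=V\Lambda V^\top$.

Equivalently,
$$\psi(USU^\top,UX)=U\psi(S,X)\quad\text{for all orthogonal }U. \tag{1}$$
Indeed, $UV$ is an eigenbasis of $USU^\top$. Conversely, (1) allows the choice $\hat\psi=\psi$.

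**Definition 2 (Stability).** A layer is *$L$-stable* for $\|\cdot\|_\Phi$ if all inputs of equal order satisfy
$$\|\psi(S,X)-\psi(S',X')\|_F\le L\big(\|S-S'\|_\Phi+\|X-X'\|_F\big).$$
It is *stable* if this holds for some $L$ independent of the order. Its *modulus* $\omega(t)$ is the supremum of $\|\psi(S,X)-\psi(S',X)\|_F$ over all inputs with $\|S-S'\|_\Phi\le t$.

A layer is *padding invariant* if adding a component with zero signal only appends zero rows to the output. For a spectral layer, this is equivalent to
$$\psi(S',OX)=O\psi(S,X)\quad\text{whenever } O^\top O=I \text{ and } S'O=OS. \tag{2}$$

## 3 Main statements

We organize the results around four statements. The longer proofs are in the appendices.

### 3.1 S1: Stable Spectral Layers Are Close to MPNNs With a Virtual Node

Fix $K\ge2$. Let $a\in\mathbb R^{K+1}$ be the unit vector with $a_k$ proportional to $\sin^2(\pi k/K)$ for $0\le k\le K$. Let $(\theta_j,u_j)_{j=0}^K$ be orthonormal eigenpairs of the adjacency matrix of the path on $\{0,\dots,K\}$. With Chebyshev polynomials $\mathsf T_k$, define
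$$p_j(\lambda):=\sum_{k,l=0}^K a_ka_l\,u_j(k)u_j(l)\,\mathsf T_{|k-l|}(\lambda/2).$$

**Definition 3 (Gram layer).** A *Gram layer* of degree $K$ is a map
$$\psi_H(S,X):=\sum_{j=0}^K p_j(S)\,X\,H_j(G,\Lambda),\qquad G=(G_j)_{j=0}^K,\quad G_j:=X^\top p_j(S)X,$$
where each $H_j$ takes values in $\mathbb R^{d\times d'}$. It is an *MLP Gram layer* if $H$ is a one-hidden-layer tanh network whose only input is $G$.

A Gram layer satisfies (1). It is also an MPNN of depth $K$ with a single virtual-node step. After $K$ rounds, each node holds its rows of $X,SX,\dots,S^KX$, and each $G_j$ is a sum over the nodes.

**Theorem 4 (Nonlinear Jackson theorem).** *For every symmetric norm, every spectral layer $\psi$ on $\mathcal D_1$ and every $K\ge2$, there is a Gram layer $\psi_H$ of degree $K$ with*
$$\operatorname{err}_K(\psi)\le\operatorname{dist}(\psi,\psi_H)\le C_{d,d'}\;\omega\!\left(\frac{\varphi(K)}{K}\right).$$
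*The constant depends only on $d$ and $d'$.*

The theorem needs no eigengap, no degree bound and no relation between different graph sizes. It is proved in Appendix B.

It also extends to deep networks. Compose $n$ layers that are $1$-stable and of bounded width, with $1$-Lipschitz node-wise activations fixing zero. By (1), each layer maps zero to zero and hence preserves the unit ball. Replace each layer by its Gram layer, followed by projection onto that ball, which the virtual node can perform. The errors add, so depth $nK$ gives error $O(n\varphi(K)/K)$.

### 3.2 S2: The Rate Is Optimal, and Edit Distance Is the Only Exception

**Theorem 5 (Matching lower bound).** *For every symmetric norm, there is a single padding-invariant spectral layer $\psi$, $1$-stable on $\mathcal D_\infty$, such that*
$$\operatorname{err}_K(\psi)\ge c\,\frac{\varphi(K)}K\qquad\text{for all }K\ge1 .$$
*This error already occurs for one-hot signals on a disjoint union of two unweighted paths with $O(K)$ nodes, with $S$ equal to half the adjacency matrix.*

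The layer measures how the eigenvalues move when the signal $x$ is added to the GSO as the rank-one term $xx^\top/2$ (see Appendix C).

**Corollary 6 (Dichotomy).** *For a symmetric norm, the following are equivalent.*

1. *Every stable spectral layer satisfies $\operatorname{err}_K(\psi)\to0$.*
2. *The norm is not equivalent to the trace norm with size-independent constants.*

*Proof.* Since $\varphi$ is subadditive, $\varphi(K)/K$ converges to its infimum $\alpha$. By Theorems 4 and 5, the first statement holds exactly when $\alpha=0$. Inequality (4) in Appendix A gives $\alpha\|E\|_{\rm tr}\le\|E\|_\Phi\le\|E\|_{\rm tr}$. Taking $E=I_K$ shows that $\alpha$ is the best lower constant. ∎

These norms have a direct meaning on graphs. For $1\le p\le2$, a spectral layer is $L$-stable for the Schatten $p$-norm if and only if it is $L$-stable for the entrywise $\ell^p$ norm of the change in edge weights. One direction holds because the Schatten norm is the smaller of the two. For the other, use (1) to make $S-S'$ diagonal, where the norms agree. The case $p=1$ is the weighted edit distance. For fixed $d$ and $d'$, we obtain the following rates.

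| Perturbations measured in | Worst $\operatorname{err}_K$ over $1$-stable spectral layers |
|---|---|
| operator norm | $\Theta(1/K)$ |
| Frobenius norm | $\Theta(1/\sqrt K)$ |
| $\ell^p$ norm of edge weights, $1<p\le2$ | $\Theta(K^{-1+1/p})$ |
| edit distance | $\Theta(1)$ |

The dependence on the norm is a nonlinear effect. A stable linear filter has a Lipschitz frequency response, as one sees at $N=1$. The classical Jackson theorem therefore gives it error $O(1/K)$ for every norm.

### 3.3 S3: One Architecture Is Both Stable and Universal

The coefficient map in Theorem 4 reads the eigenvalues and need not be regular. Padding invariance removes both drawbacks.

**Theorem 7 (Stable universal approximation).** *Let $\psi$ be a padding-invariant spectral layer that is $L$-stable on $\mathcal D_2$ for a symmetric norm. For every $K\ge2$, there is an MLP Gram layer $\psi_H$ of degree $K$ that is $CL$-stable on $\mathcal D_1$ for the same norm and satisfies*
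$$\operatorname{dist}(\psi,\psi_H)\le CL\,\frac{\varphi(dK)}{K}.$$
*The constant $C$ is absolute.*

Thus stability does not deteriorate as the accuracy improves. For the operator norm, the error is $CL/K$ regardless of the numbers of nodes and channels. We can also identify exactly which maps the architecture approximates.

**Corollary 8.** *A map on $\mathcal D_1$ is a uniform limit of MLP Gram layers if and only if it is a padding-invariant spectral layer that is uniformly continuous for $\|S-S'\|_2+\|X-X'\|_F$, with a modulus independent of $N$.*

Both results are proved in Appendix D.

### 3.4 S4: Without a Virtual Node, Only Linear Filters Remain

**Proposition 9.** *If a spectral layer on $\mathcal D_1$ is a pointwise limit of plain MPNNs, then it is a linear functional-calculus filter.*

*Proof.* Plain MPNNs process components separately. Hence row $i$ of $\psi(\Lambda,X)$ is $f_{\lambda_i}(X_{i,\cdot})$, where $f_\lambda$ is the layer on a single node. By (1), $f_\lambda(0)=0$. Applying (1) to $S=\lambda I_2$ gives
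$$f_\lambda(x\cos t+y\sin t)=f_\lambda(x)\cos t+f_\lambda(y)\sin t\qquad\text{for }\|x\|^2+\|y\|^2\le1 .$$
Taking $y=0$ gives homogeneity, and $t=\pi/4$ then gives additivity. So each $f_\lambda$ is linear, and (1) extends the conclusion to all $S$. ∎

The eigenvalue input in Theorem 4 is also necessary. The $1$-stable layer $\lambda_{\min}(S)X$ separates the six-cycle from two triangles with constant features. A virtual node without eigenvalues cannot do so.

## 4 Roadmap and limitations

Among stable spectral layers, advantages over message passing that persist at every depth require stability at the level of edit distance. The responses of eigenvalues to the signal, used in Theorem 5, are a concrete candidate for building such models.

Our results concern bounded symmetric GSOs, stability under all symmetric perturbations, and Frobenius errors. We do not bound the MLP width or optimize the channel dependence in Theorem 4. Whether stability can be preserved without padding invariance remains open.

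## A Extensive background

**Norms.** The function $\varphi$ is nondecreasing and subadditive. We use the standard inequalities
$$\|E\|_2\le\|E\|_\Phi\le\varphi(\operatorname{rank}E)\|E\|_2,\qquad \|AEB\|_\Phi\le\|A\|_2\|E\|_\Phi\|B\|_2 . \tag{3}$$
Keeping the first $k$ singular values and averaging over their cyclic shifts gives
$$\frac{\varphi(k)}k\sum_{i\le k}s_i(E)\le\|E\|_\Phi. \tag{4}$$

**Moduli.** Subdividing segments gives $\omega(bt)\le\lceil b\rceil\omega(t)$ for $b>0$. By (1), every orthogonal $U$ satisfies
$$\|\psi(S,UX)-U\psi(S,X)\|_F\le\omega(\|SU-US\|_\Phi). \tag{5}$$

**Commutators.** Let $M$ map a space with a symmetric operator $A$ to a space with a symmetric operator $A'$. Define
$$\partial M:=A'M-MA,\qquad \nu(M):=\|M\|_2+K\|\partial M\|_2+\tfrac12K^2\|\partial^2M\|_2 .$$
A bound on $\nu(M)$ expresses that $M$ moves frequencies by about $1/K$. We have $\nu(M^\top)=\nu(M)$, and the Leibniz rule gives $\nu(MM')\le\nu(M)\nu(M')$. Applying $\partial(M^{-1})=-M^{-1}(\partial M)M^{-1}$ twice bounds $\nu(M^{-1})$ in terms of $\nu(M)$ and $\|M^{-1}\|_2$ alone.

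**The filter bank.** For $\|S\|_2\le1$, set
$$Z:=\begin{pmatrix}S/2&-\sqrt{I-S^2/4}\\ \sqrt{I-S^2/4}&S/2\end{pmatrix},\qquad J:=\begin{pmatrix}I\\0\end{pmatrix}.$$
In an eigenbasis of $S$, the matrix $Z$ consists of plane rotations by the angles $\arccos(\lambda/2)$. Hence $Z$ is orthogonal, $JS=(Z+Z^{-1})J$, and $J^\top Z^kJ=\mathsf T_{|k|}(S/2)$.

Let $W=W(S)$ be the block column $(a_kZ^kJ)_{k=0}^K$. Its source carries the operator $S$. Its target carries the operator $\Theta$, defined as the adjacency matrix of the path on $\{0,\dots,K\}$ tensored with $I_{2N}$. Note that $\|\Theta\|_2<2$.

Write $\Theta_n:=\operatorname{diag}(\theta_0,\dots,\theta_K)\otimes I_n$. In the *band coordinates* given by the vectors $u_j$, the operator $\Theta$ becomes $\Theta_{2N}$, and $W$ has blocks $W_j=\sum_ku_j(k)a_kZ^kJ$.

**Lemma 10.** *We have $W^\top W=I$, $W_j^\top W_j=p_j(S)$ and $\nu(W)\le C$.*

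*Proof.* The two identities follow by expansion. For $b:\mathbb Z\to\mathbb R$, let $M(b,m):=(b_kZ^{k+m}J)_{k=0}^K$, so that $\|M(b,m)\|_2\le\|b\|$. Put $(\nabla_\pm b)_k:=b_{k\pm1}-b_k$. If $b$ is supported in $\{0,\dots,K\}$, then $JS=(Z+Z^{-1})J$ yields
$$\partial M(b,m)=M(\nabla_-b,m-1)+M(\nabla_+b,m+1). \tag{6}$$

Extend $a$ by zero. Since $a_0=a_K=0$, we may apply (6) twice to $W=M(a,0)$. The function $\sin^2(\pi t)1_{[0,1]}(t)$ has a Lipschitz derivative, and the normalizing factor of $a$ is $O(K^{-1/2})$. Thus the first and second differences of $a$ have Euclidean norms $O(1/K)$ and $O(1/K^2)$. ∎

## B Approximation of spectral layers by message passing

We first show that a map which annihilates the input, and barely moves frequencies, almost annihilates the output. Throughout this appendix, $\Omega:=\omega(\varphi(K)/K)$.

**Lemma 11.** *Let $(S,X)\in\mathcal D_1$ and $Y=\psi(S,X)$. If $M$ has the same source and target as $W$ and $MX=0$, then*
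$$\|MY\|_F\le C\sqrt{d'}\,\nu(M)\,\Omega .$$

*Proof.* Assume $\nu(M)=1$, put $\delta=1/K$, and fix a column $y$ of $Y$. For integers $|i|\le2K$, let $E_i$ be the spectral projection of $\Theta$ onto $[i\delta,(i+1)\delta)$. Discard the indices with $E_iMy=0$. For the others, set
$$v_i:=M^\top E_iMy/\|E_iMy\|.$$
Then $X^\top v_i=0$, $0<\|v_i\|\le1$, and $\|My\|^2=\sum_i\langle v_i,y\rangle^2$. The identity
$$M(S-\lambda)^2=(\Theta-\lambda)^2M-2(\Theta-\lambda)\partial M+\partial^2M$$
gives $\|(S-i\delta)^2v_i\|\le2\delta^2$.

**Almost orthogonal classes.** Fix an integer $\ell\ge0$ and put $\sigma=2^{\ell+2}\delta$. Split the indices with $4^{-\ell-1}<\|v_i\|\le4^{-\ell}$ into residue classes modulo $2^{\ell+5}$, and fix one class. Its frequencies $i\delta$ are at least $8\sigma$ apart. The unit vectors $q_i=v_i/\|v_i\|$ satisfy
$$\|(S-i\delta)^2q_i\|\le\sigma^2,\qquad\|(S-i\delta)q_i\|\le\sigma,$$
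where the second bound follows from the first by Cauchy–Schwarz.

Expanding $((S-k\delta)-(S-i\delta))^2$ shows that $(i-k)^2\delta^2|\langle q_i,q_k\rangle|\le4\sigma^2$. Let $Q$ have columns $q_i$. The absolute off-diagonal row sums of $Q^\top Q$ are at most $\pi^2/48<1/2$. Therefore $\frac12I\preceq Q^\top Q\preceq\frac32I$.

**An almost invariant subspace.** Let $R$ have columns $r_i=(S-i\delta)q_i$, and put $D_i=I+(S-i\delta)^2/\sigma^2$. Then $\langle r_i,D_ir_i\rangle\le2\sigma^2$, and the spacing of the frequencies gives $\sum_iD_i^{-1}\preceq3I$. For every $z$,
$$\sum_i\langle r_i,z\rangle^2\le2\sigma^2\sum_i\langle z,D_i^{-1}z\rangle\le6\sigma^2\|z\|^2 .$$
Hence the projection $P=QQ^+$ satisfies
$$\|SP-PS\|_2=\|(I-P)SP\|_2=\|(I-P)RQ^+\|_2\le\sqrt{12}\,\sigma.$$

**Reflection.** The orthogonal matrix $U=I-2P$ fixes $X$. Its commutator with $S$ has operator norm at most $7\sigma$ and rank at most $2(4K+1)$. By (3) and (5), $2\|Py\|\le C2^\ell\Omega$. The class therefore contributes
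$$\sum_i\langle v_i,y\rangle^2\le16^{-\ell}\|Q^\top y\|^2\le\tfrac32\,16^{-\ell}\|Py\|^2\le C4^{-\ell}\Omega^2 .$$
Summing over the $2^{\ell+5}$ classes, over $\ell$, and over the columns of $Y$ proves the claim. ∎

To use (5) for two different signals, we need an orthogonal map between them. The next lemma builds one from a contraction, without enlarging the graph.

**Lemma 12.** *Let $\|S\|_2\le1$ and $X,X'\in\mathbb R^{N\times d}$. Suppose that $T\in\mathbb R^{N\times N}$ satisfies*
$$\|T\|_2\le1,\qquad\nu(T)\le C_0,\qquad TX=X',\qquad T^\top X'=X.$$
*Then there is an orthogonal $U$ with $UX=X'$, $\nu(U)\le C_1$ and $\operatorname{rank}(U-I)\le C_1K$, where $C_1$ depends only on $C_0$ and $d$.*

*Proof.* Fix a real even Schwartz function $f$ with integral one and Fourier transform supported in $[-1,1]$. Put $\gamma=\big(1+8C_0\int|tf(t)|\,dt\big)/K$ and
$$\tilde T:=\int f(t)\,e^{\mathrm itS/\gamma}\,T\,e^{-\mathrm itS/\gamma}\,dt .$$
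Then $\|T-\tilde T\|_2\le\gamma^{-1}\|\partial T\|_2\int|tf(t)|\,dt\le1/8$. In an eigenbasis of $S$, the real matrix $\tilde T$ has no entries between eigenvalues more than $\gamma$ apart.

**Grouping the spectrum.** Fix an ordered orthonormal eigenbasis. Cut it into *clusters* at all eigenvalue gaps larger than $\gamma$, so that $\tilde T$ is block diagonal over clusters. Call a cluster *light* if it has fewer than $2d$ vectors, and *heavy* otherwise.

Each light cluster forms one *group*. Scan each heavy cluster from the left, closing a group as soon as it has at least $2d$ vectors and spectral diameter at least $\gamma$. Merge any remainder into the last closed group. If no group closes, use the whole cluster.

An unclosed group has diameter at most $(2d-1)\gamma$, so all final groups have diameter at most $4d\gamma$. Groups in heavy clusters have dimension at least $2d$. There are at most $2/\gamma$ closed groups and at most $2/\gamma+1$ clusters, hence at most $4K+1$ groups. Any matrix $D$ that is block diagonal over groups satisfies
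$$\|\partial^rD\|_2\le(4d\gamma)^r\|D\|_2,\qquad r=1,2. \tag{7}$$

**A preliminary rotation.** In each group, take the span of the components of the columns of $X$. Let $P$ project onto the sum of these spans, and define $P'$ from $X'$ in the same way. Thus $PX=X$, $P'X'=X'$ and $\operatorname{rank}P\le d(4K+1)$.

Define an orthogonal matrix $U_0$ group by group.

- On a light cluster, take an orthogonal polar factor of the block of $P'\tilde TP$. The block of $U_0^\top P'\tilde TP$ is then positive semidefinite.
- In any other group, choose a $2d$-dimensional subspace containing the ranges of the blocks of $P$ and $P'$. Within it, map the first range into the orthogonal complement of the second. Use the identity outside it. Then $P'U_0P=0$ on the group.

We have $\operatorname{rank}(U_0-I)\le2d(4K+1)$. For $z$ in the span of a heavy cluster,
$$\langle z,U_0^\top P'\tilde TPz\rangle\ge-\tfrac98\|(I-P)z\|\,\|Pz\|\ge-\tfrac9{16}\|z\|^2 .$$
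Put $T_1:=U_0^\top P'TP$. Summing over clusters and using $\|T-\tilde T\|_2\le1/8$ gives $\langle z,(I+T_1)z\rangle\ge\frac14\|z\|^2$ for all $z$. Hence $F:=(I+T_1)^{-1}$ exists and $\|F\|_2\le4$.

**Cayley transform.** Let $X_1=U_0^\top X'$. Then $T_1X=X_1$ and $T_1^\top X_1=X$, so
$$F(X+X_1)=X,\qquad F^\top(X+X_1)=X_1.$$
The skew-symmetric matrix $B=F-F^\top$ therefore satisfies $(I-B)X=(I+B)X_1$. It follows that
$$U:=U_0(I+B)^{-1}(I-B)$$
is orthogonal and maps $X$ to $X'$.

Since $F-I=-T_1F$, we have $\operatorname{rank}(U-U_0)=\operatorname{rank}B\le2\operatorname{rank}P$, which gives the rank bound. Finally, (7) bounds $\nu(P)$, $\nu(P')$ and $\nu(U_0)$. The product and inverse rules for $\nu$, with $\|F\|_2\le4$ and $\|(I+B)^{-1}\|_2\le1$, bound $\nu(U)$. ∎

**Proof of Theorem 4.** By (1), it suffices to consider $S=\Lambda$. For each $\Lambda$ and each tuple $G$ that occurs for it, choose one signal $X$ with that tuple. Put $Y=\psi(\Lambda,X)$ and
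$$H_j(G,\Lambda):=G_j^+X^\top p_j(\Lambda)Y .$$

Let $X'$ be any signal with the same tuple. By Lemma 10, both $W_jX$ and $W_jX'$ have Gram matrix $G_j$. Thus
$$O_j:=W_jX'G_j^+(W_jX)^\top$$
is a partial isometry with $O_jW_jX=W_jX'$ and $O_j^\top W_jX'=W_jX$. The matrix $O=\bigoplus_jO_j$ commutes with $\Theta$.

Consequently, $T:=W^\top OW$ satisfies the hypotheses of Lemma 12 with an absolute $C_0$. Moreover,
$$TY=\sum_jp_j(\Lambda)X'G_j^+X^\top p_j(\Lambda)Y=\psi_H(\Lambda,X').$$
Let $U$ be given by Lemma 12, and put $M:=OW-WU$. Then $MX=0$, $\nu(M)\le C_d$ and $T-U=W^\top M$. Hence
$$\|\psi_H(\Lambda,X')-\psi(\Lambda,X')\|_F\le\|MY\|_F+\|UY-\psi(\Lambda,UX)\|_F .$$
Lemma 11 bounds the first term by $C_{d,d'}\Omega$. The commutator $\partial U=\partial(U-I)$ has rank $O_d(K)$ and operator norm $O_d(1/K)$. By (3) and (5), the second term is at most $C_d\Omega$. ∎

## C A stable spectral layer beyond message passing

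It suffices to treat $d=d'=1$, since further inputs can be ignored and further outputs set to zero. Fix a smooth nonzero function $0\le\chi\le1$ supported in $[-\frac12,\frac12]$. Fix a smooth, real, compactly supported function $\vartheta$ that equals $\arccos$ on that interval. For $m\in\mathbb N$, define
$$g_m:=\frac{\chi\cos(m\vartheta)}m,\qquad F_m(S,x):=\operatorname{tr}\big[g_m(S)-g_m(S+xx^\top/2)\big].$$
The function $F_m$ is unchanged by orthogonal changes of basis and by padding.

**Lemma 13.** *On $\mathcal D_\infty$, we have $|F_m|\le C$ and*
$$|F_m(S,x)-F_m(S',x')|\le C\Big(\frac m{\varphi(m)}\|S-S'\|_\Phi+\|x-x'\|\Big).$$

*Proof.* We have $g_m'=\operatorname{Re}\big[(\chi'/m+\mathrm i\chi\vartheta')e^{\mathrm im\vartheta}\big]$, so $|g_m'|\le C$. The gradient of $F_m$ in $x$ is $-g_m'(S+xx^\top/2)x$, which is bounded. Since $F_m(S,0)=0$, so is $F_m$.

The gradient in $S$ is $D=g_m'(S)-g_m'(S+xx^\top/2)$, and $\|D\|_2\le C$. For symmetric $A$ and $A'$, Duhamel's formula gives
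$$\|e^{\mathrm itA}-e^{\mathrm itA'}\|_{\rm tr}\le|t|\,\|A-A'\|_{\rm tr}.$$
By Fourier inversion, every smooth compactly supported function therefore acts as a trace-norm Lipschitz map, with a constant independent of $N$. Apply this to $\vartheta$, $\chi'$ and $\chi\vartheta'$. Duhamel's bound then shows that $A\mapsto e^{\mathrm im\vartheta(A)}$ has Lipschitz constant $Cm$. The product rule yields $\|D\|_{\rm tr}\le Cm$.

By von Neumann's trace inequality, the two bounds on $D$, and (4),
$$|\operatorname{tr}(DE)|\le\sum_is_i(D)s_i(E)\le C\sum_{i\le m}s_i(E)\le C\frac m{\varphi(m)}\|E\|_\Phi .$$
Integrating along segments completes the proof. ∎

Let $S_n$ be half the adjacency matrix of the path on $\{1,\dots,n\}$, and put $f(m,n):=F_m(S_n,e_1)$.

**Lemma 14.** *There is $c_0>0$ such that the following hold.*

1. *$|f(m,n)|\le2n/m$ for all $m,n$.*
2. *$|f(m,n)|\le C/m$ for $n\ge m$.*
3. *$f(2n+2,n)\to4c_0$ as $n\to\infty$.*

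*Proof.* The eigenvalues of $S_n$ and $S_n+e_1e_1^\top/2$ are $\cos\alpha_k$ and $\cos\beta_k$, where
$$\alpha_k=\frac{k\pi}{n+1},\qquad\beta_k=\frac{(2k-1)\pi}{2n+1},\qquad1\le k\le n .$$
The eigenvectors have entries $\sin(i\alpha_k)$ and $\cos((i-\frac12)\beta_k)$ for $1\le i\le n$. With $h(t):=\chi(\cos t)\cos(mt)/m$, we obtain
$$f(m,n)=\sum_{k=1}^n\big[h(\alpha_k)-h(\beta_k)\big].$$
The first claim follows from $|h|\le1/m$.

The function $h$ is even and $2\pi$-periodic, and it vanishes at $0$ and $\pi$. Thus $2f(m,n)$ is the sum of $h$ over $2n+2$ equally spaced points of the circle, minus its sum over $2n+1$ equally spaced points. A sum over $q$ equally spaced points differs from $q\hat h(0)$ by at most $q\sum_{r\ne0}|\hat h(rq)|$, where $\hat h$ denotes the Fourier coefficients. Since $\chi(\cos t)$ is smooth, $|\hat h(s)|\le C/(ms^2)$ for $|s|\ge2m$. Also $|\hat h(0)|\le1/m$. This proves the second claim.

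For $m=2n+2$, we have $\cos(m\alpha_k)=1$ and $\cos(m\beta_k)=-\cos\beta_k$. The resulting Riemann sums converge to
$$4c_0:=\frac1{2\pi}\int_0^\pi\chi(\cos t)(1+\cos t)\,dt>0. \qquad∎$$

**Proof of Theorem 5.** Choose an even integer $b\ge4$ so large that $f(m,m/2-1)\ge3c_0$ for all even $m\ge b$, and $\max\{C,2\}/b\le c_0$ for the constant in Lemma 14. Define
$$F(S,x):=\sup_{m\in\{b,b^2,\dots\}}\frac{\varphi(m)}m\max\{F_m(S,x)-c_0,\,0\},\qquad\psi(S,x):=c_1F(S,x)\,x .$$
By Lemma 13 and $\varphi(m)\le m$, the function $F$ is bounded and Lipschitz with absolute constants. For a small absolute $c_1>0$, the map $\psi$ is therefore a $1$-stable, padding-invariant spectral layer.

**Two inputs with different outputs.** Given $K$, let $m$ be the least of $b,b^2,\dots$ with $m\ge4K+4$. Then $m\le8bK$. Put $n=m/2-1\ge2K+1$ and $S=S_n\oplus S_m$. Let $x$ and $x'$ mark the first node of the shorter and the longer path, respectively.

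Padding invariance gives
$$F(S,x)\ge2c_0\frac{\varphi(m)}m\ge\frac{c_0}{4b}\cdot\frac{\varphi(K)}K .$$
On the other hand, $F(S,x')=0$. Indeed, $|f(m',m)|\le c_0$ for every $m'\in\{b,b^2,\dots\}$. This follows from Lemma 14(2) if $m'\le m$, and from Lemma 14(1) if $m'>m$.

**Indistinguishability.** Consider the bijection that exchanges the first $K+1$ nodes of the two paths and fixes all others. For $t\le K$, it matches each node of $(S,x)$ with a node of $(S,x')$ whose rooted, labeled ball of radius $t$ is isomorphic.

We claim that after $t$ local rounds, the state of a node is a function of that ball, and that the function is the same for both inputs. A local round preserves the claim and increases the radius by one. A virtual-node step preserves it because the two inputs have the same multiset of states, by the bijection, and the same $\Lambda$.

Every MPNN of depth at most $K$ thus gives the two marked nodes the same output. Their target values differ by $c_1F(S,x)$, so the error on one of the inputs is at least half of this. ∎

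## D Stable universal approximation

In this appendix, $\psi$ is a padding-invariant spectral layer on $\mathcal D_2$. On $\mathcal D_1$, define
$$\psi^{(K)}(S,X):=W^\top\psi(\Theta,WX),\qquad W=W(S).$$
We show that this is a Gram layer, that it is close to $\psi$, and that it is stable. We then replace its coefficient map by an MLP. Let $\mathcal G$ be the compact convex set of tuples $(G_0,\dots,G_K)$ of positive semidefinite $d\times d$ matrices with total trace at most one.

**Lemma 15.** *There is a map $H^0$ on $\mathcal G$ such that, for every $n$ and every block column $Y=(Y_j)_{j=0}^K$ with $Y_j\in\mathbb R^{n\times d}$ and $\|Y\|_F\le1$,*
$$\psi(\Theta_n,Y)_j=Y_jH_j^0\big((Y_i^\top Y_i)_i\big).$$
*In particular, $\psi^{(K)}=\psi_{H^0}$. If $\psi$ is continuous, then $H^0$ is continuous on the interior of $\mathcal G$.*

*Proof.* By (2), we may assume $n\ge d$. Put $G_j=Y_j^\top Y_j$, and write $Y_j=O_jG_j^{1/2}$ with $O_j^\top O_j=I_d$. Let $G^{1/2}$ be the block column of the square roots, and put $A_j:=\psi(\Theta_d,G^{1/2})_j$. By (2), $\psi(\Theta_n,Y)_j=O_jA_j$.

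Changing the sign on the kernel of $G_j$ in block $j$ preserves $\Theta_d$ and $G^{1/2}$. By (1), the columns of $A_j$ therefore lie in the range of $G_j$. We may take $H_j^0(G):=(G_j^{1/2})^+A_j$, which has the stated continuity. Lemma 10 gives $\psi^{(K)}=\psi_{H^0}$. ∎

**Lemma 16.** *We have $\operatorname{dist}(\psi,\psi^{(K)})\le\omega\big(C\varphi(dK)/K\big)$.*

*Proof.* Both layers vanish at $X=0$, so assume $X\ne0$. Put $R=\partial W$, $P=WW^\top$ and
$$\tilde S:=WSW^\top+(I-P)\Theta(I-P).$$
Then $\|\tilde S\|_2\le2$ and $\tilde SW=WS$, so $\psi(\tilde S,WX)=W\psi(S,X)$ by (2). The difference
$$E:=\Theta-\tilde S=RW^\top+WR^\top(I-P)$$
has operator norm at most $C/K$ by Lemma 10.

To reduce its rank, let $\Pi$ project onto the direct sum of the column spaces of the $W_jX$. This projection commutes with $\Theta$, fixes $WX$, and has rank at most $d(K+1)$. Put
$$\hat S:=\Pi\Theta\Pi+(I-\Pi)\tilde S(I-\Pi).$$
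Then $\|\hat S\|_2\le2$. The matrices $\hat S$ and $\Theta$ agree on the common invariant subspace $\operatorname{ran}\Pi$, so (2) gives $\psi(\hat S,WX)=\psi(\Theta,WX)$.

Finally, $\hat S-\tilde S=E-(I-\Pi)E(I-\Pi)$ has rank at most $2d(K+1)$ and operator norm at most $C/K$. By (3),
$$\|\psi(\Theta,WX)-W\psi(S,X)\|_F\le\omega\big(C\varphi(dK)/K\big).$$
Multiplying by $W^\top$ proves the claim. ∎

A direct perturbation bound for $W(S)$ loses a factor $K$. We avoid this loss by absorbing the change of $W$ into a rotation that almost commutes with $\Theta$.

**Lemma 17.** *If $\psi$ is $L$-stable on $\mathcal D_2$, then $\psi^{(K)}$ is $CL$-stable on $\mathcal D_1$.*

*Proof.* Stability in $X$ holds because $W$ is an isometry. For stability in $S$, put $E=S'-S$. Consider the segment $S+tE$ for $0\le t\le1$, and let dots denote derivatives in $t$.

**Derivatives of the filter bank.** The power series of the square root gives $\|\dot Z\|_\Phi\le C\|E\|_\Phi$, since $\|S+tE\|_2\le1$. For any coefficients $b$,
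$$\frac{d}{dt}(b_kZ^k)_{k=0}^K=\sum_{s=0}^{K-1}\big(b_k1_{\{k>s\}}Z^{k-1-s}\big)_{k=0}^K\;\dot Z\,Z^s .$$
Each block column on the right has operator norm at most $\|b\|$. Thus, for $|m|\le1$, the derivative of $M(b,m)$ has $\Phi$-norm at most $CK\|b\|\|E\|_\Phi$.

Apply this to $W=M(a,0)$ and, using (6), to $R=\partial W$. We get
$$\|\dot W\|_\Phi\le CK\|E\|_\Phi,\qquad\|\dot R\|_\Phi\le C\|E\|_\Phi .$$
Since $\partial\dot W=\dot R+WE$, we also have $\|\partial\dot W\|_\Phi\le C\|E\|_\Phi$.

**Transport.** The matrix $W^\top\dot W$ is skew-symmetric. Therefore
$$B:=\dot WW^\top-W\dot W^\top-WW^\top\dot WW^\top$$
is skew-symmetric and satisfies $BW=\dot W$. The Leibniz rule and $\|R\|_2\le C/K$ give
$$\|\Theta B-B\Theta\|_\Phi\le3\|\partial\dot W\|_\Phi+5\|R\|_2\|\dot W\|_\Phi\le C\|E\|_\Phi .$$

Solve $\dot U=BU$ with $U(0)=I$. Then $U$ is orthogonal, and $U(1)W(S)=W(S')$ by uniqueness of solutions. The derivative of $U^\top\Theta U$ is $U^\top(\Theta B-B\Theta)U$. Hence $\Theta':=U(1)^\top\Theta U(1)$ satisfies $\|\Theta'-\Theta\|_\Phi\le C\|E\|_\Phi$. By (1),
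$$\psi^{(K)}(S',X)=W(S)^\top\psi\big(\Theta',W(S)X\big),$$
which is within $CL\|E\|_\Phi$ of $\psi^{(K)}(S,X)$. ∎

**Proof of Theorem 7.** If $L=0$, then $\psi=0$, so assume $L>0$.

**Smoothing the coefficients.** Let $\Gamma$ be a random tuple with a smooth density compactly supported in the interior of $\mathcal G$. For $0<\eta<1$, let $\psi_\eta(S,X)$ be the expectation of the first $N$ rows of
$$\psi\left(S\oplus\Theta_d,\begin{pmatrix}\sqrt{1-\eta}\,X\\ \sqrt\eta\,\Gamma^{1/2}\end{pmatrix}\right).$$
This is again a padding-invariant, $L$-stable spectral layer on $\mathcal D_2$. Comparison with the signal $X$ padded by zeros gives $\operatorname{dist}(\psi,\psi_\eta)\le2L\sqrt\eta$.

Up to a permutation, $\Theta_{2N}\oplus\Theta_d=\Theta_{2N+d}$. By Lemma 15, $\psi_\eta^{(K)}$ is therefore the Gram layer with coefficients
$$H^\eta(G)=\sqrt{1-\eta}\;\mathbb E\,H^0\big((1-\eta)G+\eta\Gamma\big).$$
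For $G$ in a small neighborhood of $\mathcal G$, the argument of $H^0$ stays in a compact subset of the interior of $\mathcal G$. There $H^\eta$ is a convolution of a continuous function with a smooth density, so it is smooth. By Lemmas 16 and 17, for small $\eta$ the layer $\psi_{H^\eta}$ satisfies both bounds of the theorem.

**Realization by an MLP.** One-hidden-layer tanh networks approximate any $C^1$ function on Euclidean space, together with its first derivatives, uniformly on compact sets (Hornik, 1991, Theorem 3). After cutting off $H^\eta$ outside a neighborhood of $\mathcal G$, we obtain a network $H$ such that $H-H^\eta$ and its first derivatives are at most $\varepsilon$ on $\mathcal G$.

On $\mathcal D_1$, the maps $p_j(S)X$ and $X^\top p_j(S)X$ are bounded and Lipschitz for $\|S-S'\|_2+\|X-X'\|_F$, with constants depending only on $K$. Hence $\psi_H-\psi_{H^\eta}$ has supremum norm and stability constant at most $C_{K,d,d'}\,\varepsilon$, independently of $N$. A sufficiently small $\varepsilon$ completes the proof. ∎

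**Proof of Corollary 8.** MLP Gram layers have the stated properties, and these pass to uniform limits.

Conversely, let $\psi$ have these properties, and let $\tau$ clip real numbers to $[-1,1]$. Since $\tau$ is a uniform limit of polynomials on $[-2,2]$, the map $S\mapsto\tau(S)$ is uniformly continuous in operator norm on $\|S\|_2\le2$, independently of $N$. Thus $\psi(\tau(S),X)$ extends $\psi$ to $\mathcal D_2$ with the same properties.

Apply the preceding construction to this extension, using the operator norm. Uniform continuity gives $\operatorname{dist}(\psi,\psi_\eta)\to0$ as $\eta\to0$. The modulus of $\psi_\eta$ is at most the modulus $\omega$ of the extension. Lemma 16 therefore gives $\operatorname{dist}(\psi_\eta,\psi_{H^\eta})\le\omega(C/K)$, which tends to zero as $K\to\infty$. Approximating $H^\eta$ by an MLP proves the claim. ∎
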